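\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\title{Prediction of linear fractional stable motions \\ from two or three increments, \\ with sharp bounds on the tail of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The codifference method of Garcin, Sawaya, and Valade forecasts a linear fractional stable motion (LFSM) by a linear combination of its past increments. We study how far this forecast can be improved, one step ahead, for the causal symmetric LFSM observed at integer times, with known parameters $\alpha<2$ and $H\neq 1/\alpha$. When $\alpha>1$, the conditional expectation of the next increment given the whole past equals, up to a remainder of finite variance, an explicit nonlinear function of the last two increments if $H<1/\alpha$, and of the last three if $H>1/\alpha$. For every linear forecast, and for every forecast using fewer increments, the remainder has infinite variance. For all $\alpha\in(0,2)$, we also find the limit, as $p\uparrow\alpha$, of the smallest normalized $L^p$ error among all measurable forecasts. The same two or three increments reach this limit, whereas no linear forecast does, even with an infinite past. When $\alpha=1$, no linear forecast has a smaller $L^p$ error than the random-walk forecast, and for long samples the error computed from the codifference decomposition is below what any forecast of the LFSM can achieve.
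\end{abstract}

\section{Introduction}

The linear fractional stable motion (LFSM) combines the serial dependence of the fractional Brownian motion (fBm) with increments of infinite variance~\cite{SamTaq}. For the fBm, the best forecast is linear and is determined by the covariance~\cite{NP}. Garcin, Sawaya, and Valade~\cite{GSV} have adapted this approach to the LFSM. They replace the observations by a triangular combination of independent stable variables with the same codifference, forecast this auxiliary vector, and apply the resulting weights to the data.

As these authors point out, the auxiliary vector need not have the law of the LFSM. The conditional expectation and the $L^p$ error that they compute are those of the auxiliary vector. This leaves two questions: what is the conditional expectation of the LFSM itself, and how small can the error of a forecast be? Their simulations raise a third one. For small values of the stability parameter $\alpha$, the forecast has the right sign less than half of the time. They attribute this fourth regime of dependence to old and large increments, which a short sample misses.

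Three lines of work are close to these questions. The first is linear prediction with infinite variance. Cline and Brockwell~\cite{CB} minimize the dispersion of the error, and thus the probability of a large error, among linear forecasts. Kokoszka~\cite{Kokoszka} treats fractional ARIMA series, and Karcher, Shmileva, and Spodarev~\cite{KSS} compare several linear methods for stable fields. The second line is the regression of stable variables. In the symmetric case with $\alpha>1$, it is linear when there is one conditioning variable, but in general not when there are several~\cite{CW,SamTaq}. The third line uses the fact that an extreme observation is caused by a single shock, whose trace can be recognized in the data. Fries~\cite{Fries} and de Truchis, Fries, and Thomas~\cite{TFT} apply it to anticipative moving averages in discrete time. Bobbia and Stoev~\cite{BS} characterize the best homogeneous predictors of an extreme event for regularly varying vectors. We borrow this idea of a single shock. The importance of the position of a jump between two sampling dates is also known from the theory of power variations~\cite{BLP}.

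In this article, we show that the last two or three increments reveal the size and the date of a large jump of the driving noise, however old it is, unless it occurred during the last period. This leads to an explicit nonlinear forecast. When $\alpha>1$, it differs from the true conditional expectation by a variable of finite variance, while the difference has infinite variance for any linear forecast. We prove lower bounds, valid for all measurable forecasts and for an infinite past, which show that the construction is optimal in two respects: the leading constant in the tail of the error, and the order of the remainder with respect to a natural benchmark. The number of increments cannot be reduced. To our knowledge, neither this description of the conditional expectation nor these bounds were available for the LFSM. The statements on optimality concern large errors. For a fixed $p<\alpha$, we give an explicit lower bound and show that no linear forecast is optimal, but we do not find the exact minimum of the $L^p$ error.

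Section~\ref{sec:model} sets the notation. Section~\ref{sec:forecast} builds the forecast and states the bounds. Section~\ref{sec:comparison} draws the consequences for the codifference method and for the fourth regime, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Model description: preliminaries on the LFSM and its forecasts}\label{sec:model}

Throughout the article, $\alpha\in(0,2)$ and $H\in(0,1)$ are known, and the memory parameter $\delta=H-1/\alpha$ is different from zero. We note that $\delta<1/2$, that $1+\alpha\delta=\alpha H$, and that $\delta>0$ implies $\alpha>1$. The letter $C$ denotes positive constants whose value may change.

\subsection{The LFSM and the jumps of its driving noise}

A variable $W$ is symmetric $\alpha$-stable ($S\alpha S$) with scale $\|W\|_\alpha$ if $\E e^{i\theta W}=\exp(-\|W\|_\alpha^\alpha|\theta|^\alpha)$. Let $L$ be an $S\alpha S$ L\'evy motion with $\|L_1\|_\alpha=1$. The LFSM and its increments are
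$$X_t=\int_\R\left[(t-u)_+^\delta-(-u)_+^\delta\right]dL_u,\qquad Y_n=X_n-X_{n-1},$$
where $u_+^\delta=0$ for $u\leq0$. We place ourselves at time 0 and index the noise by its \emph{age} $s=-u$. For $f\in L^\alpha(\R)$, we write $I(f)=\int f(-u)dL_u$, which is $S\alpha S$ with $\|I(f)\|_\alpha^\alpha=\int|f|^\alpha$. Then
$$Y_n=I(g(\cdot+n)),\qquad g(s)=s_+^\delta-(s-1)_+^\delta,\qquad K:=\|Y_n\|_\alpha.$$
Integer ages form a null set and are ignored.

We use two classical facts~\cite[Chapters 3 and 4]{SamTaq}. First, the sizes and ages $(J,s)$ of the jumps of $L$ form a Poisson process of intensity
$$\nu(dJ,ds)=\frac{\alpha C_\alpha}{2}|J|^{-1-\alpha}\,dJ\,ds,\qquad C_\alpha=\left(\int_0^\infty x^{-\alpha}\sin x\,dx\right)^{-1},$$
and $I(f)=\sum Jf(s)$. The sum is a limit in probability along increasing sets of finite intensity that are invariant under $J\mapsto-J$. Second, for a vector of kernels $\mathbf k$, the measures $x^\alpha\Prob(I(\mathbf k)/x\in\cdot)$ converge vaguely, away from the origin and as $x\to\infty$, to the image of $\nu$ under $(J,s)\mapsto J\mathbf k(s)$. We refer to this property as regular variation. In particular, $\Prob(|I(f)|>x)\sim C_\alpha\|I(f)\|_\alpha^\alpha x^{-\alpha}$.

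\subsection{Forecasts and their errors}

For $1\leq m\leq\infty$, let $\F_m$ be the $\sigma$-field generated by the last $m$ increments $Y_0,Y_{-1},\dots$ A \emph{forecast} of $Y_1$ is any $\F_\infty$-measurable variable $\widehat Y$. It is \emph{linear} if $\widehat Y=I(f)$, with $f$ in the closed span in $L^\alpha$ of the kernels $g(\cdot-k)$, $k\geq0$. The forecast of~\cite{GSV} based on $X_1,\dots,X_{d-1}$ is, after a shift of time, a linear forecast using $m=d-1$ increments. The \emph{random-walk forecast} is $\widehat Y=0$.

As in~\cite{GSV}, errors are measured in $L^p$ with $0<p<\alpha$. We normalize them by $\mu_p=\E|L_1|^p$:
$$S_p(W)=\left(\E|W|^p/\mu_p\right)^{1/p}.$$
If $W$ is $S\alpha S$, as is the error of a linear forecast, then $S_p(W)=\|W\|_\alpha$ for every $p$. The formula $\E|W|^p=\int_0^\infty px^{p-1}\Prob(|W|>x)dx$ gives $\mu_p\sim\alpha C_\alpha/(\alpha-p)$ as $p\uparrow\alpha$. It also gives, for any variable $W$,
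\begin{equation}\label{eq:abel}
\limsup_{p\uparrow\alpha}S_p(W)^\alpha\leq C_\alpha^{-1}\limsup_{x\to\infty}x^\alpha\Prob(|W|>x),
\end{equation}
and $S_p(W)\to\sigma$ if $\Prob(|W|>x)\sim C_\alpha\sigma^\alpha x^{-\alpha}$. The limit $p\uparrow\alpha$ thus extends the dispersion criterion of~\cite{CB} to nonlinear forecasts.

One constraint on linear forecasts will be used several times. The functions $u^\delta$, $(1+u)^\delta$, and $(2+u)^\delta$ are linearly independent on $(0,1)$, since their analytic continuations are singular at distinct points. Finite-dimensional subspaces of $L^\alpha$ being closed, we have
$$\eta:=\inf_{a,b\in\R}\int_0^1\left|(2+u)^\delta-a(1+u)^\delta-bu^\delta\right|^\alpha du>0.$$
If $I(f)$ is a linear forecast, then on $(0,1)$ the function $f(u)$ is a multiple of $u^\delta$, and $f(1+u)$ is a combination of $u^\delta$ and $(1+u)^\delta$. Therefore
\begin{equation}\label{eq:linear}
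\int_1^2|g(s+1)-f(s)|^\alpha ds\geq\eta.
\end{equation}

\subsection{A benchmark}

Consider an observer who knows $Y_0$ and the whole path of the noise before time $-1$. This observer also knows $I(s^\delta\indic_{(0,1)})$, the contribution of the last period to $Y_0$. For $c\in\R$, the observer can thus compute the \emph{benchmark}
$$B_c=I(t_c),\qquad t_c(s)=(c-1)s^\delta\,\indic_{0<s<1}+g(s+1)\,\indic_{s>1}.$$
The error $Y_1-B_c$ is $S\alpha S$, with a scale $\sigma(c)$ given by
\begin{equation}\label{eq:sigma}
\sigma(c)^\alpha=\frac1{\alpha H}+\int_0^1\left|(1+u)^\delta-cu^\delta\right|^\alpha du=\frac{1+\E|R-c|^\alpha}{\alpha H}.
\end{equation}
Here $R=(1+1/U)^\delta$, and $U$ has density $\alpha Hu^{\alpha H-1}$ on $(0,1)$. The first term is due to the future noise. The second is due to the unknown dates of the jumps of the last period.

Two values of $c$ are of special interest. We write $c_*$ for a minimizer of $\sigma$, with $\sigma_*=\sigma(c_*)$. When $\alpha>1$, we also set
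$$\bar c=\E R=\alpha H\int_0^1(1+u)^\delta u^{\delta(\alpha-1)}du.$$
If $\delta<0$, then $0<R<2^\delta$, so that $c_*<1$. If $\delta>0$, then $R>2^\delta$, so that $c_*$ and $\bar c$ both exceed $2^\delta$.

\section{Forecast of the LFSM with two or three increments}\label{sec:forecast}

The benchmark uses information that is not observed. We now approximate it by a function of the last $m_0$ increments, where
$$m_0=2\ \text{ if }H<1/\alpha,\qquad m_0=3\ \text{ if }H>1/\alpha.$$

\subsection{Reading a jump in the last increments}\label{sec:construction}

A jump $(J,s)$ adds $Jv(s)$ to the vector $(Y_{1-m_0},\dots,Y_0)$, where $v(s)=(g(s+1-m_0),\dots,g(s))$. It adds $Jt_c(s)$ to the benchmark. We look for a function that maps the first contribution to the second.

When $s<1$, only the last coordinate is affected, and it suffices to multiply it by $c-1$. When $s>1$, the ratio $r(s)=g(s)/g(s-1)$ of the last two coordinates does not depend on $J$. We show in Appendix~\ref{app:lipschitz} that $r$ is a diffeomorphism from $(1,2)$ onto an interval $\mathcal I_1$, and an increasing diffeomorphism from $(2,\infty)$ onto an interval $\mathcal I_2$, with
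$$\begin{array}{lll}
\mathcal I_1=(-1,2^\delta-1), & \mathcal I_2=(0,1) & \text{if }\delta<0,\\
\mathcal I_1=(2^\delta-1,\infty), & \mathcal I_2=(2^\delta-1,1) & \text{if }\delta>0.
\end{array}$$
On each of the two ranges of ages, we define $\Psi_j:\mathcal I_j\to\R$ by $\Psi_j(r(s))=g(s+1)/g(s-1)$. The function $\Psi_2$ requires the inversion of $r$, while
\begin{equation}\label{eq:psi1}
\Psi_1(r)=\left(2(1+r)^{1/\delta}-1\right)^\delta-(1+r).
\end{equation}
For a continuous function $\Psi$ on $\R$ such that $\Psi(r)/r\to a$ as $r\to\pm\infty$, we write $\Psi^\sharp(y,z)=y\Psi(z/y)$ if $y\neq0$, and $\Psi^\sharp(0,z)=az$.

\paragraph{The case $H<1/\alpha$.} The intervals $\mathcal I_1$ and $\mathcal I_2$ are disjoint, so two increments identify the jump. Let $\Psi$ be the continuous function that equals $\Psi_j$ on $\mathcal I_j$, is affine on $[2^\delta-1,0]$, and has slope $c-1$ outside $[-1,1]$. Our forecast is
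$$\varphi_c=\Psi^\sharp(Y_{-1},Y_0).$$

\paragraph{The case $H>1/\alpha$.} The two intervals overlap, and a third increment is needed to separate the two ranges of ages. We extend $\Psi_1$ continuously to the left of $\mathcal I_1$ with slope $2^\delta-1$, and $\Psi_2$ by constants on both sides of $\mathcal I_2$. With $\clip(a,b)=\max(-b,\min(a,b))$, let
$$\psi(w,y,z)=\Psi_1^\sharp(y,z)+\clip\left((\Psi_2^\sharp-\Psi_1^\sharp)(y,z),\,\Lambda|w|\right),$$
$$\Lambda=\sup_{s>2}\frac{|(\Psi_2^\sharp-\Psi_1^\sharp)(g(s-1),g(s))|}{g(s-2)}.$$
One more difficulty appears. A jump of age slightly above 1 has almost the same trace as a jump of age below 1. We separate them with a threshold of exponent $\gamma=1/(\alpha H)<1$:
$$\varphi_c=\left\{\begin{array}{ll}
(c-1)Y_0 & \text{if }\max(|Y_{-2}|,|Y_{-1}|)\leq|Y_0|^\gamma,\\
\psi(Y_{-2},Y_{-1},Y_0) & \text{otherwise.}
\end{array}\right.$$

\begin{pro}\label{pro:lipschitz}
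If $\delta<0$, the function $\Psi^\sharp$ is Lipschitz, and $\Psi^\sharp(Jv(s))=Jt_c(s)$ for all $J\in\R$ and $s>0$. If $\delta>0$, the constant $\Lambda$ is finite, the function $\psi$ is Lipschitz, and $\psi(Jv(s))=Jt_c(s)$ for all $J\in\R$ and $s>1$.
\end{pro}

Appendix~\ref{app:lipschitz} contains the proof.

\subsection{Distance to the benchmark}

The forecast $\varphi_c$ is designed for a single jump, whereas $L$ has infinitely many. Its distance to the benchmark nevertheless has a much lighter tail than the increments, with the exponent
$$\kappa=\alpha+\min(\alpha,1/H).$$
Moreover, the rest of the past cannot improve this exponent.

\begin{thm}\label{thm:benchmark}
Let $c\in\R$. There is a constant $C$, depending only on $\alpha$, $H$, and $c$, such that
$$\Prob(|\varphi_c-B_c|>x)\leq Cx^{-\kappa}\qquad\text{for all }x\geq1.$$
Conversely, if $\delta<0$ or $c\neq2^\delta$, every forecast $\widehat Y$ satisfies
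$$\Prob(|\widehat Y-B_c|>x)\geq C^{-1}x^{-\kappa}\qquad\text{for all }x\geq1.$$
\end{thm}

The proof is in Appendix~\ref{app:benchmark}. The value $2\alpha$ corresponds to two large jumps in the same period. The value $\alpha+1/H$ corresponds to a large jump that occurs just before time $-1$. Since $\kappa>\alpha$, the error $Y_1-\varphi_c$ is an $S\alpha S$ variable plus a term of negligible tail, so that
\begin{equation}\label{eq:tail}
\Prob(|Y_1-\varphi_c|>x)\sim C_\alpha\sigma(c)^\alpha x^{-\alpha}.
\end{equation}

\subsection{Conditional expectation: $\alpha\in(1,2)$}

When $\alpha>1$, we have $\kappa>2$. The next theorem then describes all of the conditional expectation except a square-integrable part.

\begin{thm}\label{thm:condexp}
Let $\alpha\in(1,2)$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for $m_0\leq m\leq\infty$ and $x\geq1$,
$$\Prob\left(\left|\E[Y_1|\F_m]-\varphi_{\bar c}\right|>x\right)\leq Cx^{-\kappa}.$$
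In particular, $\E[Y_1|\F_\infty]-\varphi_{\bar c}$ has a finite variance.
\item[(ii)] If $\widehat Y$ is a linear forecast, or an $\F_{m_0-1}$-measurable forecast, then
$$\E\left|\E[Y_1|\F_\infty]-\widehat Y\right|^\alpha=\infty.$$
\end{enumerate}
\end{thm}

We prove it in Appendix~\ref{app:condexp}. The mean squared distance to the conditional expectation is the usual excess risk of a forecast, and it remains meaningful when $Y_1$ has infinite variance. It is infinite for the codifference forecast, whatever the length of the sample, and finite for $\varphi_{\bar c}$. The theorem also applies when $H>1/\alpha$, that is under long-range dependence. Old jumps then matter, but the last three increments are enough to account for the largest of them.

\subsection{Quality of the best forecast: $\alpha\in(0,2)$}

We turn to the error itself. Let $e_p(m)$ be the infimum of $S_p(Y_1-\widehat Y)$ over all the $\F_m$-measurable forecasts.

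\begin{thm}\label{thm:quality}
Let $\mathcal E$ be a standard exponential variable.
\begin{enumerate}
\item[(i)] For every $p\in(0,\alpha)$ and every forecast $\widehat Y$,
\begin{equation}\label{eq:lower}
\E|Y_1-\widehat Y|^p\geq(\alpha H)^{-p/\alpha}\,\E\max\left(\mu_p,\ (C_\alpha/\mathcal E)^{p/\alpha}\min_{c\in\R}\E|R-c|^p\right).
\end{equation}
\item[(ii)] If $m_0\leq m\leq\infty$, then $\lim_{p\uparrow\alpha}e_p(m)=\sigma_*$. Every forecast satisfies
$$\limsup_{x\to\infty}x^\alpha\Prob(|Y_1-\widehat Y|>x)\geq C_\alpha\sigma_*^\alpha,$$
and $\varphi_{c_*}$ attains both bounds.
\item[(iii)] If $m<m_0$, then $\liminf_{p\uparrow\alpha}e_p(m)>\sigma_*$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:quality} gives the proof. The future noise alone yields the bound $e_p(m)\geq(\alpha H)^{-1/\alpha}$. Since $R$ is not constant and $1/\mathcal E$ is unbounded, inequality~\eqref{eq:lower} is strictly stronger for every $p$.

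\section{Comparison with the codifference forecast}\label{sec:comparison}

\subsection{The cost of linearity}

The following result covers the codifference forecast whenever it is defined. It also covers the fBm forecast and autoregressive forecasts with fixed weights.

\begin{thm}\label{thm:linear}
Let $\widehat Y$ be a linear forecast, possibly based on the infinite past.
\begin{enumerate}
\item[(i)] We have $\|Y_1-\widehat Y\|_\alpha^\alpha\geq\sigma_*^\alpha+\eta$.
\item[(ii)] For every $p\in(0,\alpha)$, there are $c\in\R$ and $\tau>0$ such that replacing $\widehat Y$ by $\varphi_c$ on the event $\{|Y_0|>\tau\}$ strictly reduces the $L^p$ error.
\item[(iii)] If $\alpha\leq1$, then $\|Y_1-\widehat Y\|_\alpha\geq(2/(\alpha H))^{1/\alpha}\geq2^{1/\alpha-H}\sigma_*$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:linear}. When $\alpha>1$, statement (ii) includes the mean absolute error, which is the loss used in the empirical study of~\cite{GSV}. Statement (iii) shows that the cost of linearity is unbounded as $\alpha\to0$.

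\subsection{The fourth regime}

The explanation of the fourth regime in~\cite{GSV} rests on large increments. We therefore consider the hit ratio on large moves,
$$\rho(\widehat Y)=\limsup_{x\to\infty}\Prob\left(\widehat YY_1>0\ \middle|\ |Y_1|>x\right).$$
This is not the unconditional hit ratio simulated in~\cite{GSV}, but it can be computed exactly. When $H<1/\alpha$ and $d=2$, the codifference forecast is a negative multiple of $Y_0$.

\begin{pro}\label{pro:hit}
Let $H<1/\alpha$. Every forecast satisfies $\rho(\widehat Y)\leq1-1/(2\alpha HK^\alpha)$, and equality holds for $\varphi_c$ if $c<1$. If $\widehat Y$ is a negative multiple of $Y_0$, then
$$\rho(\widehat Y)=K^{-\alpha}\left(\frac1{2\alpha H}+\int_1^2|g(s)|^\alpha ds\right).$$
\end{pro}

We prove it in Appendix~\ref{app:hit}. The last ratio is below $1/2$ exactly when $\int_2^\infty|g|^\alpha>\int_1^2|g|^\alpha$. This supports the mechanism proposed in~\cite{GSV}: old jumps reverse the expected sign. However, a long sample is not needed to correct it, since two increments give the best possible value of $\rho$.

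\subsection{An explicit example: $\alpha=1$}

In the Cauchy case, all the quantities have a closed form. The auxiliary vector of~\cite{GSV} is $\mathcal TX_{i+1}=\sum_{j=0}^ia_{1,i,j}Z_j$, for $0\leq i<d$, with independent standard $S\alpha S$ variables $Z_j$. Its coefficients are positive, decrease with $i$, and reproduce the scales of the $X_n$ and of their differences. They are unique under these conditions~\cite[Theorem 1]{GSV}. The forecast error of the auxiliary vector has scale $a_{1,d-1,d-1}$. We write $\Delta_k=k^H-(k-1)^H$.

\begin{pro}\label{pro:cauchy}
Let $\alpha=1$ and $H\in(0,1)$.
\begin{enumerate}
\item[(i)] The error of every linear forecast has scale at least $K=2/H$, which is the scale obtained with the random-walk forecast.
\item[(ii)] We have $\sigma_*=\left(2+2^H-(1+2^{1/H})^H\right)/H$.
\item[(iii)] For every $d$, the decomposition exists, with $a_{1,i,j}=(\Delta_{j+1}+\Delta_{i-j+1})/H$. For each $p\in(0,1)$ and all large enough $d$, we have $a_{1,d-1,d-1}<e_p(\infty)$.
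\end{enumerate}
\end{pro}

Appendix~\ref{app:cauchy} contains the proof. Take $H=1/2$ and express the errors as fractions of the random-walk error. The formula for the auxiliary vector tends to $0.5$ as $d\to\infty$. On the LFSM itself, the codifference forecast gives at least $1$. The best value over all forecasts tends, as $p\uparrow1$, to $(2+\sqrt2-\sqrt5)/2\approx0.589$. The error formula of~\cite{GSV}, which is correct for the auxiliary vector, thus cannot be transferred to the LFSM.

Still for $\alpha=1$, Proposition~\ref{pro:hit} gives $\rho=5/4-2^{H-1}$ for the codifference forecast with $d=2$. This is below $1/2$ when $H>\log_2(3/2)$, and it is about $38\%$ for $H=0.8$. The forecast $\varphi_{c_*}$ reaches the maximum, $75\%$, for every $H$.

\section{Conclusion}\label{sec:conclusion}

As far as large errors are concerned, the codifference forecast of the LFSM is limited by its linearity, and a longer sample does not remove this limitation. A nonlinear function of two increments if $H<1/\alpha$, or three if $H>1/\alpha$, reaches the smallest tail constant of the error. When $\alpha>1$, a function of the same form gives the conditional expectation up to a remainder of finite variance.

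Several questions remain open. We have not determined $e_p(m)$ for a fixed $p$, nor the best unconditional hit ratio, and a longer memory may be useful for both. We have assumed that the parameters are known and that the increments are observed without noise. We make no claim about the size of the gain on real series of volatilities, for which the replacement rule of Theorem~\ref{thm:linear}(ii) would be a natural method to test.

\appendix

\section{Proof of Proposition~\ref{pro:lipschitz}}\label{app:lipschitz}

\begin{proof}
\emph{Ages in $(1,2)$.} For $s=1+u$ with $u\in(0,1)$, we have $r(s)=\zeta^\delta-1$, where $\zeta=1+1/u>2$. This gives the interval $\mathcal I_1$ and equation~\eqref{eq:psi1}. Differentiating,
$$\Psi_1'(r)=2(2-1/\zeta)^{\delta-1}-1,\qquad\Psi_1(r)-(1+r)\Psi_1'(r)=-\zeta^{\delta-1}(2-1/\zeta)^{\delta-1}.$$
Both expressions are bounded, because $\delta<1$. When $\delta>0$, we also get $\Psi_1(r)=(2^\delta-1)r+O(1)$ as $r\to\infty$.

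\emph{Ages above 2.} For $s>1$, we have $|g(s)|=|\delta|\int_{s-1}^sx^{\delta-1}dx$, which is decreasing. With all the integrals taken over $(s-1,s)$,
$$(\ln|g|)''(s)=(1-\delta)(2-\delta)\frac{\int x^{\delta-3}dx}{\int x^{\delta-1}dx}-(1-\delta)^2\left(\frac{\int x^{\delta-2}dx}{\int x^{\delta-1}dx}\right)^2.$$
This is positive by the Cauchy--Schwarz inequality, and it is equivalent to $(1-\delta)s^{-2}$ at infinity. Hence $\lambda(s):=(\ln r)'(s)=\int_{s-1}^s(\ln|g|)''$ is positive on $(2,\infty)$, and $r$ is increasing there. Its limits at 2 and at infinity give $\mathcal I_2$.

Since $\Psi_2(r(s))=r(s)r(s+1)$, we have
$$\Psi_2'(r(s))=r(s+1)\left(1+\frac{\lambda(s+1)}{\lambda(s)}\right).$$
The quotient $\lambda(s+1)/\lambda(s)$ is continuous and tends to 1 at infinity. It tends to 0 as $s\downarrow2$, because $(\ln|g|)'(s)\to-\infty$ as $s\downarrow1$, whatever the sign of $\delta$. So $\Psi_2'$ is bounded.

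\emph{The Lipschitz property.} For $y\neq0$, the gradient of $y\Psi(z/y)$ is $(\Psi(r)-r\Psi'(r),\Psi'(r))$, with $r=z/y$. It is bounded for $\Psi$ when $\delta<0$, and for the extensions of $\Psi_1$ and $\Psi_2$ when $\delta>0$. The three functions $\Psi^\sharp$, $\Psi_1^\sharp$, and $\Psi_2^\sharp$ are continuous across $y=0$, so they are Lipschitz. When $\delta<0$, the identity in the proposition holds by construction.

Let now $\delta>0$ and $F=\Psi_2^\sharp-\Psi_1^\sharp$. For $s>3$, we have $|F(g(s-1),g(s))|\leq Cg(s-1)\leq Cg(s-2)$. Next, $g$ is continuous, with $g(1)=1$, so $\Psi_1$ and $\Psi_2$ both take the value $g(3)$ at $r=g(2)$. Thus $F(g(1),g(2))=0$, and, for $s=2+u$ with $u\in(0,1)$,
$$|F(g(s-1),g(s))|\leq C\left(|g(1+u)-g(1)|+|g(2+u)-g(2)|\right)\leq Cu^\delta=Cg(s-2).$$
Hence $\Lambda<\infty$ and $\psi$ is Lipschitz. At the point $Jv(s)$, the function $\psi$ equals $\Psi_1^\sharp$ if $s\in(1,2)$, since the first coordinate vanishes. It equals $\Psi_2^\sharp$ if $s>2$, by the choice of $\Lambda$. In both cases, its value is $Jg(s+1)$.
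\end{proof}

\section{Proof of Theorem~\ref{thm:benchmark}}\label{app:benchmark}

We use the maximum norm for vectors. The following lemma is a standard consequence of the LePage series, and we include its proof for completeness.

\begin{lem}\label{lem:jump}
Let $\mathbf k$ be a vector of kernels with $0<\int|\mathbf k|^\alpha<\infty$. Let $(J,s)$ be the jump for which $M=|J\mathbf k(s)|$ is largest, and let $N=|I(\mathbf k)-J\mathbf k(s)|$. Then $s$ is independent of $M$ and has a density proportional to $|\mathbf k|^\alpha$. Moreover, for $x,y>0$,
$$\Prob(M>x)\leq Cx^{-\alpha},\qquad\Prob(M>x,N>y)\leq Cx^{-\alpha}y^{-\alpha},\qquad\Prob(N>x)\leq Cx^{-2\alpha}.$$
\end{lem}

\begin{proof}
The image of $\nu$ under $(J,s)\mapsto(J|\mathbf k(s)|,s)$ is a product measure. Ranking the jumps by decreasing size therefore gives
$$I(\mathbf k)=a\sum_{i\geq1}\varepsilon_i\Gamma_i^{-1/\alpha}\frac{\mathbf k(s_i)}{|\mathbf k(s_i)|},\qquad a^\alpha=C_\alpha\int|\mathbf k|^\alpha.$$
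The $\Gamma_i$ are the arrival times of a unit Poisson process, the $\varepsilon_i$ are independent symmetric signs, and the $s_i$ are independent with density proportional to $|\mathbf k|^\alpha$. The three sequences are independent. This proves the claims on $s$ and $M$.

Given $M$, the terms with $i\geq2$ form the Poisson sum over the sizes below $M$. Adding an independent Poisson sum over the sizes above $M$, which is symmetric, restores the law of $I(\mathbf k)$. Therefore $\Prob(N>y|M)\leq2\Prob(|I(\mathbf k)|>y)\leq Cy^{-\alpha}$.

For the last bound, we have $\Prob(\Gamma_2^{-1/\alpha}>x)\leq x^{-2\alpha}$, and each term with $i\geq3$ has a finite moment of order $2\alpha$. Each coordinate of the sum over $i>4/\alpha$ has a fourth moment at most $3a^4\E(\sum_{i>4/\alpha}\Gamma_i^{-2/\alpha})^2$. This is finite by Minkowski's inequality, since $\E\Gamma_i^{-4/\alpha}=O(i^{-4/\alpha})$ and $2/\alpha>1$. As $2\alpha<4$, Markov's inequality concludes.
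\end{proof}

\begin{proof}[Proof of the upper bound]
We apply Lemma~\ref{lem:jump} to $\mathbf k=(v,t_c)$. If $\delta<0$, Proposition~\ref{pro:lipschitz} gives $|\varphi_c-B_c|\leq CN$, and the result follows since $\kappa=2\alpha$.

Let $\delta>0$, so that $\kappa=\alpha+1/H<2\alpha$. Let $\mathcal A$ be the event where the threshold selects the wrong formula: the second one while $s<1$, or the first one while $s>1$. Outside $\mathcal A$, we again have $|\varphi_c-B_c|\leq CN$. On $\mathcal A$, we have $|\varphi_c-B_c|\leq C(M+N)$. It is thus enough to prove that $\Prob(\mathcal A,M>x)\leq Cx^{-\kappa}$ for large $x$.

Suppose that $\mathcal A$ occurs, with $M>x$ and $s<1$. Then $\max(|Y_{-2}|,|Y_{-1}|)\leq N$ and $|Y_0|\geq aM-N$, where $a=1/\max(1,|c-1|)$. Hence $N>(aM-N)_+^\gamma$, which implies $N>(ax/2)^\gamma$ for large $x$. By Lemma~\ref{lem:jump}, the probability of this case is at most $Cx^{-\alpha-\alpha\gamma}=Cx^{-\kappa}$.

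Suppose now that $s>1$. The case $N>x^\gamma$ is bounded in the same way, so we assume that $N\leq x^\gamma$. We have $0\leq g\leq1$, and $g$ decreases on $(1,\infty)$. Therefore $|\mathbf k(s)|=|v(s)|$ and
$$\max(g(s-2),g(s-1))\geq\min(1,s-1)^\delta\,|\mathbf k(s)|.$$
On $\mathcal A$, this gives $M\min(1,s-1)^\delta\leq N+(M+N)^\gamma\leq3M^\gamma$. Since $(\gamma-1)/\delta=-1/H$, we obtain $1<s\leq1+Cx^{-1/H}$ for large $x$. The age $s$ has a bounded density and is independent of $M$. The probability of this last case is thus at most $Cx^{-\alpha-1/H}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
As in Le Cam's method, we exhibit configurations that give the same observations and different benchmarks. It suffices to consider large $x$.

Let $\mathcal B$ be a set of jumps with ages in $(0,2)$ and $\nu(\mathcal B)\leq1$. The jumps in $\mathcal B$ contribute some $(y,z)$ to $(Y_{-1},Y_0)$, nothing to the earlier increments, and some $b$ to $B_c$. They are independent of the other jumps. Conditioning on the latter,
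$$\Prob(|\widehat Y-B_c|>x)\geq\inf_\phi\Prob(|\phi(y,z)-b|>x),$$
where the infimum is over the measurable functions. On the event that $\mathcal B$ contains $n$ jumps, their law is $e^{-\nu(\mathcal B)}\nu^{\otimes n}/n!$.

\emph{The case $\delta<0$.} A jump $(J,1+u)$ contributes $J\mathbf q(u)$ to $(y,z,b)$, where $\mathbf q(u)=(u^\delta,g(1+u),g(2+u))$. Fix $u_1\in(0,1)$. The vectors $\mathbf q(u_1)$ and $\mathbf q'(u_1)$ are linearly independent, since $r'(1+u_1)\neq0$. The three coordinates of $\mathbf q$ are linearly independent functions, so some $\mathbf q(u_2)$ lies outside the span of these two vectors. The map
$$(J_1,u_1',J_2,u_2')\mapsto J_1\mathbf q(u_1')+J_2\mathbf q(u_2')$$
is thus a submersion at $(2,u_1,2,u_2)$. Consequently, the image of $\nu^{\otimes2}$, restricted to $J_1,J_2>1$ and to ages in $(1,2)$, dominates a positive multiple of the uniform law on a cube of side $4\epsilon$, for some $\epsilon>0$.

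We take $\mathcal B=\{J>x/\epsilon,\ 1<s<2\}$. By scaling, the law of $(y,z,b)$ dominates $C^{-1}x^{-2\alpha}$ times the uniform law on a cube of side $4x$. Under this uniform law, $|\phi(y,z)-b|>x$ with probability at least $1/2$, whatever $\phi$.

\emph{The case $\delta>0$.} We use two types of positive jumps. A jump of the first type has age $1+u$, with $u\in(0,1)$, and contributes $y=Ju^\delta$ to $Y_{-1}$. In these coordinates, its intensity is proportional to $y^{-1-\alpha}u^{\alpha H-1}dy\,du$. A jump of the second type has age in $(0,1)$. Its contribution $w$ to $Y_0$ has an intensity proportional to $w^{-1-\alpha}dw$.

Let $\mathcal B$ consist of the jumps of the first type with $y>x^\gamma$ and of those of the second type with $w>x/2$. We compare two configurations on the rectangle $(y,z)\in(x^\gamma,2x^\gamma)\times(x,2x)$, whose area is $x^{1+\gamma}$. All the estimates below are uniform on this rectangle.

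In the first configuration, $\mathcal B$ contains a single jump, of the first type. Then $u=((1+z/y)^{1/\delta}-1)^{-1}$ is of order $x^{-1/H}$, and $|\partial u/\partial z|$ is of order $u/x$. The density of $(y,z)$ is thus of order
$$x^{-\gamma(1+\alpha)}u^{\alpha H}x^{-1}\asymp x^{-\kappa-1-\gamma}.$$
Moreover, $b=y\Psi_1(z/y)=(2^\delta-1)z+O(x^\gamma)$.

In the second configuration, $\mathcal B$ contains one jump of the first type, with $u>1/2$, and one jump of the second type. Then $w=z+O(x^\gamma)$. The density of $(y,z)$ is of order $x^{-\gamma(1+\alpha)}x^{-1-\alpha}=x^{-\kappa-1-\gamma}$, and $b=(c-1)z+O(x^\gamma)$.

For large $x$ and each $(y,z)$, the value $\phi(y,z)$ is therefore at a distance greater than $|c-2^\delta|x/3$ from $b$ in at least one of the two configurations. Integrating over the rectangle, an error of this size has probability at least $C^{-1}x^{-\kappa}$. Since $c\neq2^\delta$, a rescaling of $x$ concludes.
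\end{proof}

\section{A lower bound for all the forecasts}\label{app:lemma}

Theorems~\ref{thm:condexp} and~\ref{thm:quality} rely on the same lemma. Fix $1\leq m\leq\infty$, and let $t\in L^\alpha(\R)$ satisfy $t(s)=g(s+1)$ for $s>1$. We set
$$\sigma_0^\alpha=\int_{-\infty}^0|t|^\alpha,\qquad A=\min_{a\in\R}\int_0^1|t(u)-au^\delta|^\alpha du.$$
Let $s$ be a random age with density $|g|^\alpha/K^\alpha$. For $0<p\leq\alpha$, we define
$$\theta=\left(\frac{g(s-k)}{g(s)}\right)_{1\leq k<m},\qquad Q=\frac{t(s)}{g(s)},$$
$$D_p(\theta)=\inf_{a\in\R}\E\left[|Q-a|^p\,\middle|\,\theta\right],\qquad b_p=K^\alpha\,\E D_p(\theta)^{\alpha/p}.$$

\begin{lem}\label{lem:lower}
For $p<\alpha$ and every $\F_m$-measurable variable $\widehat Y$,
\begin{equation}\label{eq:general}
\E|I(t)-\widehat Y|^p\geq\E\max\left(\sigma_0^p\mu_p,\ (C_\alpha b_p/\mathcal E)^{p/\alpha}\right).
\end{equation}
Moreover, the infimum being taken over the same variables,
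\begin{equation}\label{eq:limit}
\liminf_{p\uparrow\alpha}\ \inf_{\widehat Y}S_p(I(t)-\widehat Y)^\alpha\geq\sigma_0^\alpha+A,
\end{equation}
and this inequality is strict if $m<m_0$.
\end{lem}

\begin{proof}
We describe each jump of positive age by $(w,s)$, where $w=Jg(s)$. The intensity becomes $\frac{\alpha C_\alpha}2|w|^{-1-\alpha}dw\,|g(s)|^\alpha ds$. If we rank the jumps by decreasing $|w_i|$, their ages $s_i$ are thus independent copies of $s$, independent of the $w_i$. Let $\theta_i$ and $Q_i$ be the corresponding copies of $\theta$ and $Q$, and let $\mathcal H=\sigma(w_i,\theta_i:i\geq1)$.

Since $Y_{-k}=\sum_iw_ig(s_i-k)/g(s_i)$, we have $\F_m\subset\mathcal H$ up to null sets. On the other hand,
$$I(t)=V+\sum_iw_iQ_i,\qquad V=I(t\indic_{s<0}).$$
Given $\mathcal H$, the variables $V,Q_1,Q_2,\dots$ are independent. Conditioning further on all of them except $Q_i$, we get
$$\E\left[|I(t)-\widehat Y|^p\,\middle|\,\mathcal H\right]\geq|w_i|^pD_p(\theta_i)\qquad\text{for each }i.$$
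Conditioning instead on all the $Q_i$ gives the lower bound $\inf_a\E|V-a|^p$. Stable laws are unimodal~\cite{Yamazato} and $V$ is symmetric, so this infimum is $\E|V|^p=\sigma_0^p\mu_p$. Finally, the number of indices such that $|w_i|D_p(\theta_i)^{1/p}>x$ is a Poisson variable of mean $C_\alpha b_px^{-\alpha}$. Hence $\sup_i|w_i|D_p(\theta_i)^{1/p}$ has the law of $(C_\alpha b_p/\mathcal E)^{1/\alpha}$, and inequality~\eqref{eq:general} follows.

We now let $p\uparrow\alpha$. For a fixed $\theta$, take approximate minimizers $a_p$ in the definition of $D_p(\theta)$. Any sequence of them has a subsequence converging in $[-\infty,\infty]$, and Fatou's lemma gives $\liminf D_p(\theta)\geq D_\alpha(\theta)$. A second application of this lemma gives $\liminf b_p\geq b_\alpha$.

Let $x_p=((1+\sigma_0^p)\mu_p)^{1/p}$, so that $x_p\to\infty$ and $x_p^{\alpha-p}\to1$. If $0<b<b_\alpha$ and $p$ is close to $\alpha$, the right-hand side of~\eqref{eq:general} is at least
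$$\sigma_0^p\mu_p+\int_{x_p}^\infty px^{p-1}\left(1-e^{-C_\alpha bx^{-\alpha}}\right)dx=\mu_p\left(\sigma_0^\alpha+b+o(1)\right).$$
The left-hand side of~\eqref{eq:limit} is therefore at least $\sigma_0^\alpha+b_\alpha$. It remains to bound $b_\alpha$.

If $m\geq2$, the event $\{\theta=0\}$ is exactly $\{s<1\}$, and it contributes $A$ to $b_\alpha$. If $m=1$, there is no conditioning, and
$$b_\alpha=\inf_a\int_0^\infty|t-ag|^\alpha\geq A+\inf_a\int_1^\infty|g(s+1)-ag(s)|^\alpha ds>A,$$
because $r$ is not constant on $(2,\infty)$.

Finally, let $m=2$ and $\delta>0$. For $s>1$, we have $\theta=1/r(s)$ and $Q=r(s+1)$. Each value of $r$ in $(2^\delta-1,1)$ is taken at two ages, $s'\in(1,2)$ and $s''>2$. Both have a positive conditional probability, since $r$ is a diffeomorphism on each range of ages. As $r(s'+1)<r(s''+1)$, the conditional law of $Q$ is not degenerate. So $D_\alpha(\theta)>0$ on a part of $\{\theta\neq0\}$ of positive probability, and again $b_\alpha>A$.
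\end{proof}

\section{Proof of Theorem~\ref{thm:condexp}}\label{app:condexp}

\begin{proof}
Let $W_0=I(s^\delta\indic_{(0,1)})$ and $W_1=I((1+s)^\delta\indic_{(0,1)})$. Let $\mathcal G$ be generated by $W_0$ and by the jumps of age above 1, so that $\F_\infty\subset\mathcal G$ up to null sets. For $\alpha>1$, the regression of $I(f_1)$ on $I(f_0)$ is linear, with slope $\int f_1|f_0|^{\alpha-1}\mathrm{sign}(f_0)/\int|f_0|^\alpha$~\cite[Theorem 4.1.2]{SamTaq}. Thus $\E[W_1|W_0]=\bar cW_0$.

We have $Y_1-B_{\bar c}=V+W_1-\bar cW_0$, where $V$ is the contribution of the negative ages. The three ranges of ages being independent, we obtain $\E[Y_1|\mathcal G]=B_{\bar c}$. For $m\geq m_0$, it follows that
$$W:=\E[Y_1|\F_m]-\varphi_{\bar c}=\E[\Xi|\F_m],\qquad\Xi=B_{\bar c}-\varphi_{\bar c}.$$
Theorem~\ref{thm:benchmark} gives $\E[|\Xi|\indic_{\mathcal A}]\leq C\Prob(\mathcal A)^{1-1/\kappa}$ for every event $\mathcal A$. With $\mathcal A=\{|W|>x\}\in\F_m$, we get $x\Prob(\mathcal A)\leq C\Prob(\mathcal A)^{1-1/\kappa}$. This proves (i), since $\kappa>2$.

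By (i) and Theorem~\ref{thm:benchmark}, the variable $\E[Y_1|\F_\infty]-B_{\bar c}$ has a finite moment of order $\alpha$. For (ii), it thus suffices to show that $\E|B_{\bar c}-\widehat Y|^\alpha=\infty$. If $\widehat Y$ is linear, then $B_{\bar c}-\widehat Y$ is $S\alpha S$, with a positive scale by~\eqref{eq:linear}, and the claim follows. If $\widehat Y$ is $\F_{m_0-1}$-measurable, Lemma~\ref{lem:lower} with $t=t_{\bar c}$ gives $\liminf_{p\uparrow\alpha}S_p(B_{\bar c}-\widehat Y)>0$. As $\mu_p\to\infty$, the moment of order $\alpha$ cannot be finite.
\end{proof}

\section{Proof of Theorem~\ref{thm:quality}}\label{app:quality}

\begin{proof}
We apply Lemma~\ref{lem:lower} to $t=g(\cdot+1)$. Then $I(t)=Y_1$, $\sigma_0^\alpha=1/(\alpha H)$, and $\sigma_0^\alpha+A=\sigma_*^\alpha$.

For $m=\infty$, the event $\{\theta=0\}=\{s<1\}$ has probability $1/(\alpha HK^\alpha)$. Given this event, $Q$ has the law of $R-1$. Hence
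$$b_p\geq\frac1{\alpha H}\left(\min_c\E|R-c|^p\right)^{\alpha/p},$$
and (i) follows from~\eqref{eq:general}.

Inequality~\eqref{eq:limit} gives $\liminf e_p(m)\geq\sigma_*$ for every $m$, as well as (iii). The bound on the tail in (ii) then follows from~\eqref{eq:abel}. Finally, $\varphi_{c_*}$ is $\F_{m_0}$-measurable, and equation~\eqref{eq:tail} shows that it attains this bound and that $S_p(Y_1-\varphi_{c_*})\to\sigma_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
We write $\widehat Y=I(f)$ and $h=g(\cdot+1)-f$. There is a $c$ such that $f=t_c$ on $(0,1)$. Then $Y_1-\widehat Y=I(h)$ and $Y_1-B_c=I(h\indic_{s<1})$. Together with~\eqref{eq:linear}, this gives $\int|h|^\alpha\geq\sigma(c)^\alpha+\eta$, hence (i).

For (ii), we keep the same $c$. For any $k\in L^\alpha(\R)$, regular variation gives
\begin{equation}\label{eq:truncated}
\lim_{\tau\to\infty}\tau^{\alpha-p}\,\E\left[|I(k)|^p\indic_{|Y_0|>\tau}\right]=\frac{\alpha C_\alpha}{\alpha-p}\int_0^\infty|k|^p|g|^{\alpha-p}.
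\end{equation}
Indeed, vague convergence applies on $\{|I(k)|\leq a\tau\}$, and the complement contributes at most $Ca^{p-\alpha}$, which vanishes as $a\to\infty$. By~\eqref{eq:linear}, the limit is strictly larger for $k=h$ than for $k=h\indic_{s<1}$.

Next, $\Xi=B_c-\varphi_c$ has a finite moment of order $\alpha$, by Theorem~\ref{thm:benchmark}. H\"older's inequality yields
$$\E\left[|\Xi|^p\indic_{|Y_0|>\tau}\right]\leq\E\left[|\Xi|^\alpha\indic_{|Y_0|>\tau}\right]^{p/\alpha}\Prob(|Y_0|>\tau)^{1-p/\alpha}=o(\tau^{p-\alpha}).$$
We use Minkowski's inequality if $p\geq1$, and the subadditivity of $|\cdot|^p$ otherwise. They show that the limit in~\eqref{eq:truncated} is the same for $Y_1-\varphi_c$ as for $Y_1-B_c$. For large $\tau$, the replacement therefore strictly reduces the $L^p$ error.

For (iii), we have $\delta<0$. By continuity, we may assume that $f$ is a finite combination of the kernels $g(\cdot-k)$. For $u\in(0,1)$, the series $\sum_{k\geq0}g(u+k)$ converges absolutely and telescopes to zero. The same then holds for $\sum_{k\geq-1}h(u+k)$, whose first term is $u^\delta$. As $\alpha\leq1$,
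$$\sum_{k\geq0}|h(u+k)|^\alpha\geq\Big|\sum_{k\geq0}h(u+k)\Big|^\alpha=u^{\alpha\delta}.$$
Adding the first term and integrating over $u$, we get $\int|h|^\alpha\geq2/(\alpha H)$. We conclude with $\sigma_*^\alpha\leq\sigma(0)^\alpha=2^{\alpha H}/(\alpha H)$.
\end{proof}

\section{Proof of Proposition~\ref{pro:hit}}\label{app:hit}

\begin{proof}
We write $Y_1=V+W$, where $V$ and $W$ are the contributions of the negative and positive ages. The variable $V$ is symmetric and independent of $(W,\widehat Y)$, with $\|V\|_\alpha^\alpha=1/(\alpha H)$. By regular variation, $\{Y_1>x\}$ coincides with $\{V>x\}\cup\{W>x\}$ up to an event of probability $o(x^{-\alpha})$, and the same holds for negative values. Therefore
\begin{align*}
\Prob(\widehat YY_1>0,|Y_1|>x)={}&\tfrac12\Prob(\widehat Y\neq0)\Prob(|V|>x)\\
&+\Prob(\widehat YW>0,|W|>x)+o(x^{-\alpha}).
\end{align*}
Bounding the second term by $\Prob(|W|>x)$ gives the upper bound on $\rho$.

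We have $g(s+1)<0$ for all $s>0$. If a kernel $f$ is almost everywhere nonzero on $(0,\infty)$, regular variation thus gives
$$x^\alpha\Prob(I(f)W>0,|W|>x)\to C_\alpha\int_0^\infty|g(s+1)|^\alpha\indic_{f(s)<0}\,ds.$$
For a negative multiple of $g$, the integral reduces to $s\in(0,1)$, which proves the last formula of the proposition.

For $c<1$, the kernel $t_c$ is negative on $(0,\infty)$. Hence
$$\lim_{\epsilon\to0}\limsup_{x\to\infty}x^\alpha\Prob\left(|W|>x,\ B_c\,\mathrm{sign}(W)\leq\epsilon x\right)=0.$$
Since $\Prob(|\varphi_c-B_c|>\epsilon x)=o(x^{-\alpha})$, we get $\Prob(\varphi_cW>0,|W|>x)\sim\Prob(|W|>x)$. Finally, $\Psi$ has finitely many zeros, so $\Psi^\sharp$ vanishes only on finitely many lines through the origin. Each of them has probability zero for $(Y_{-1},Y_0)$. Thus $\varphi_c\neq0$ almost surely, and the upper bound is attained.
\end{proof}

\section{Proof of Proposition~\ref{pro:cauchy}}\label{app:cauchy}

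\begin{proof}
Here $\delta=H-1$, and $\int_0^1g=\int_1^\infty|g|=1/H$. So $K=2/H$, and (i) is a case of Theorem~\ref{thm:linear}(iii).

The function $u\mapsto(1+1/u)^\delta$ is increasing, so the median of $R$, which is $c_*$, corresponds to $u_0=2^{-1/H}$. When we split the integral in~\eqref{eq:sigma} at $u_0$, the terms containing $c_*$ cancel, and we are left with
$$\int_{u_0}^1(1+u)^{H-1}du-\int_0^{u_0}(1+u)^{H-1}du=\frac{2^H+1-2(1+u_0)^H}H.$$
This proves (ii).

The coefficients in (iii) are positive, and they decrease with $i$ because $\Delta_k$ decreases. For $0\leq n'<n\leq d$, with $\mathcal TX_0=0$, telescoping gives
\begin{align*}
H\|\mathcal TX_n-\mathcal TX_{n'}\|_1&=\sum_{j=1}^{n'}(\Delta_{n'-j+1}-\Delta_{n-j+1})+\sum_{j=n'+1}^n(\Delta_j+\Delta_{n-j+1})\\
&=2(n-n')^H.
\end{align*}
This equals $H\|X_n-X_{n'}\|_1$, so these coefficients are those of the decomposition. In particular, $a_{1,d-1,d-1}=(1+\Delta_d)/H$ tends to $1/H$ as $d\to\infty$, whereas inequality~\eqref{eq:lower} gives $e_p(\infty)>1/H$.
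\end{proof}

\end{document}
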